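\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\x}{\bm{x}}
\newcommand{\ph}{\bm{\varphi}}
\newcommand{\ev}[1]{\operatorname{E}\left[#1\right]}

\title{A Direct Proof of the Mean Square Prediction Error Bound for Misspecified Gaussian Process Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control with learned models relies on an estimate of the model error, and the variance of a Gaussian process model can understate this error when the covariance function is wrong. Beckers, Umlauft and Hirche bounded the mean square prediction error in terms of a set of candidate covariance functions. In this paper, we prove their bound by applying one scalar inequality to one double sum, with no auxiliary lemmas. The same sum yields their closed form bound. It also reveals a noise term that is missing from the printed statements, and an example shows that this term is necessary. Finally, we replace their determinant calculations for the pseudo-concavity of common covariance functions by a single first derivative.
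\end{abstract}

\section{Introduction}
Gaussian process (GP) regression is attractive for identification and control because each prediction comes with a variance~\cite{rw}. This variance equals the mean square prediction error (MSPE) if the data are generated with the covariance function of the model. Otherwise it can be too small, so that guarantees built on it may fail.

Several works address this problem. A lower bound on the MSPE after hyperparameter learning is derived in~\cite{wagberg}. Error bounds that hold with high probability under misspecification are given in~\cite{fiedler,capone}, and the MSPE is decomposed and estimated in~\cite{rivera}. Our subject is the main result of Beckers, Umlauft and Hirche~\cite[Theorem~1]{buh}, which bounds the MSPE from above whenever the true covariance function belongs to a known set of nonnegative candidates. The only proof known to us is the original one. It divides the MSPE into a prior variance, a cross term and a quadratic term, and estimates them separately through three lemmas. The cross term has to be bounded from below, which brings in a minimization over the candidates that is later discarded. A second pass through the three terms gives a closed form bound~\cite[Theorem~2]{buh}.

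The contribution of this paper is a proof that avoids this division. We treat the test point as one more data point. All terms of the MSPE then have the same form, and a single upper estimate covers them. No result of~\cite{buh} is used, and neither convexity, pseudo-concavity nor Gaussianity enters the argument. We also correct the treatment of measurement noise, give a condition under which the bound is attained, and shorten the verification of the assumptions of~\cite{buh} for common covariance functions.

The ingredients are elementary and not new. Writing the prediction error as one linear combination is customary in kriging, see~\cite{stein} and, for a spectral version, \cite[Proposition~2]{rivera}. Estimating a covariance according to the sign of its coefficient is the idea of~\cite[Lemmas~2 and~3]{buh}. For whole quadratic forms, this estimate is familiar from interval matrices~\cite{rohn}, and worst-case variances under bounds on the covariances are studied in~\cite{lobo}. The simplification comes from combining the two.

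\textbf{Notation:} Bold symbols are vectors, $\|\cdot\|$ is the Euclidean norm, and $\preceq$ is the componentwise order. We write $Y_{:,i}$ for column $i$ of a matrix $Y$ and use the convention $0\cdot\infty=0$.

\section{Preliminaries and Problem Setting}
\subsection{Gaussian Process Models}
The data are generated by a model $\GP^1$ with zero-mean components $f_1,\ldots,f_{n_y}$ on $\X\subseteq\R^{n_x}$ and covariance functions
\begin{equation*}
\ev{f_i(\x)f_i(\x')}=k^i(\ph^i,\x,\x'),
\end{equation*}
where $\ph^i$ is a vector of hyperparameters. At fixed inputs $\x^1,\ldots,\x^m\in\X$, we observe
\begin{equation*}
Y_{p,i}=f_i(\x^p)+\varepsilon_{p,i}.
\end{equation*}
The noise variables $\varepsilon_{p,i}\sim\mathcal N(0,\sigma_i^2)$, $\sigma_i\ge0$, are independent of each other and of the process.

Predictions are made with a second zero-mean model $\GP^2$, which has covariance functions $\hat k^i$ and hyperparameters $\hat\ph^i$. Let $\hat K^i$ be its Gram matrix at the training inputs, with its noise variance added to the diagonal, and assume that $\hat K^i$ is invertible. For a test point $\x\in\X$, let $\hat{\bm k}^i\in\R^m$ have the entries $\hat k^i(\hat\ph^i,\x,\x^p)$. The mean prediction of $f_i(\x)$ is then~\cite{rw}
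\begin{equation*}
(\bm h^i)^\top Y_{:,i}\quad\text{with}\quad \bm h^i=(\hat K^i)^{-1}\hat{\bm k}^i .
\end{equation*}

\subsection{Problem Setting}
We seek an upper bound for the MSPE $\ev{\|\bm\Delta\|^2}$, where
\begin{equation}
\Delta_i=f_i(\x)-(\bm h^i)^\top Y_{:,i}.\label{eq:error}
\end{equation}

\begin{rem}
The expectation is over the process and the noise, with the inputs and $\GP^2$ held fixed. This is the quantity expanded and bounded in~\cite[Section~III]{buh}. Neither that expansion nor ours accounts for a dependence of $\hat\ph^i$ on $Y$.
\end{rem}

The functions $k^i$ and the vectors $\ph^i$ are unknown, apart from the following information.

\begin{assum}\label{ass:set}
Covariance functions $\tilde k^j\colon\tilde\Phi^j\times\X\times\X\to\R_{\ge0}$ with hyperparameter sets $\tilde\Phi^j$ are given for $j=1,\ldots,z$. For every $i$, there is an index $\Psi(i)$ with $k^i=\tilde k^{\Psi(i)}$ and $\ph^i\in\tilde\Phi^{\Psi(i)}$.
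\end{assum}

The bound is expressed through the envelope
\begin{equation}
\bar k(\x,\x')=\max_{1\le j\le z}\ \sup_{\ph\in\tilde\Phi^j}\tilde k^j(\ph,\x,\x').\label{eq:env}
\end{equation}
In~\cite[Assumption~1]{buh}, the sets $\tilde\Phi^j$ are also convex and the candidates are pseudo-concave in $\ph$. These properties help to evaluate~\eqref{eq:env} numerically, but the bound holds without them.

\section{Mean square prediction error}
In this section, we prove the main bound and then derive the closed form bound from the same identity. We denote the measurement noise that passes through the predictor by
\begin{equation*}
N(\x)=\sum_{i=1}^{n_y}\sigma_i^2\|\bm h^i\|^2 .
\end{equation*}

\begin{thm}\label{thm:1}
Under Assumption~\ref{ass:set}, every $\x\in\X$ satisfies
\begin{equation}
\ev{\|\bm\Delta\|^2}\le N(\x)+n_y\bar\alpha+\sum_{i=1}^{n_y}\bigl(\bar\gamma^i-2\underline\beta^i\bigr),\label{eq:thm1}
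\end{equation}
where $\bar\alpha=\bar k(\x,\x)$ and
\begin{align*}
\underline\beta^i&=\sum_{p=1}^m\min\{h^i_p,0\}\,\bar k(\x,\x^p),\\
\bar\gamma^i&=\sum_{p,q=1}^m\max\{h^i_ph^i_q,0\}\,\bar k(\x^p,\x^q).
\end{align*}
\end{thm}

\begin{proof}
Fix $i$ and put $\x^0=\x$, $w_0=1$ and $w_p=-h^i_p$ for $p\ge1$. By~\eqref{eq:error}, $\Delta_i$ is $\sum_{p=0}^m w_pf_i(\x^p)$ plus independent centered noise of variance $\sigma_i^2\|\bm h^i\|^2$. Since $0\le k^i\le\bar k$,
\begin{align}
\ev{\Delta_i^2}-\sigma_i^2\|\bm h^i\|^2
&=\sum_{p,q=0}^m w_pw_q\,k^i(\ph^i,\x^p,\x^q)\label{eq:id}\\
&\le\sum_{p,q=0}^m\max\{w_pw_q,0\}\,\bar k(\x^p,\x^q).\label{eq:est}
\end{align}
The terms of~\eqref{eq:est} with two, one and no zero indices add up to $\bar\alpha$, $-2\underline\beta^i$ and $\bar\gamma^i$, respectively. Summing over $i$ gives~\eqref{eq:thm1}.
\end{proof}

\begin{rem}\label{rem:noise}
The inequality printed in~\cite[Theorem~1]{buh} is~\eqref{eq:thm1} without $N(\x)$, so the two agree for noise-free data. For noisy data, the Gram matrix of~\cite{buh} carries $\sigma_i^2$ on its diagonal, but the entrywise estimate in~\cite[Lemma~3]{buh} omits it. Restoring it to the terms $p=q$ of $\bar\gamma^i$ adds $\sigma_i^2\|\bm h^i\|^2$ and gives exactly~\eqref{eq:thm1}. Without this correction the statement is false, see Section~\ref{sec:ex}.
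\end{rem}

Since the proof has only one inequality, it is easy to see when nothing is lost.

\begin{prop}\label{prop:sharp}
Suppose that $\bar k$ is itself a covariance function and that $\x,\x^1,\ldots,\x^m$ are distinct. For every $\GP^2$, there is a model $\GP^1$ with $0\le k^i\le\bar k$ for all $i$ that attains equality in~\eqref{eq:thm1}.
\end{prop}

\begin{proof}
For each $i$, take two independent zero-mean GPs with covariance $\bar k$. Let $f_i$ equal the first on $\{\x^p: w_p<0\}$ and the second on the rest of $\X$. Its covariance is $\bar k$ within each of these two sets and zero between them. In particular, it is $\bar k(\x^p,\x^q)$ if $w_pw_q>0$ and zero if $w_pw_q<0$. Hence~\eqref{eq:est} is an equality.
\end{proof}

Adding these covariance functions to the candidates leaves $\bar k$ unchanged. In the situation of Proposition~\ref{prop:sharp}, a smaller bound must therefore use more about the candidates than their envelope.

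\subsection{Closed form solution}
The suprema in~\eqref{eq:env} can be avoided under two further conditions.

\begin{assum}\label{ass:box}
Every hyperparameter set is a box, that is, $\tilde\Phi^j=\{\ph:\underline\ph^j\preceq\ph\preceq\bar\ph^j\}$.
\end{assum}

\begin{assum}\label{ass:inc}
For all $j$ and $\x,\x'\in\X$, the function $\tilde k^j(\cdot,\x,\x')$ is nondecreasing in each hyperparameter.
\end{assum}

These are Assumptions~2 and~3 of~\cite{buh}, except that the monotonicity need not be strict. With $\x^0=\x$ and $0\le p,q\le m$, we define
\begin{equation*}
L^j_{pq}=\tilde k^j(\underline\ph^j,\x^p,\x^q),\qquad
U^j_{pq}=\tilde k^j(\bar\ph^j,\x^p,\x^q).
\end{equation*}
The next statement is~\cite[Theorem~2]{buh}, with the correction of Remark~\ref{rem:noise}.

\begin{thm}\label{thm:2}
Under Assumptions~\ref{ass:set}--\ref{ass:inc}, every $\x\in\X$ satisfies
\begin{equation}
\ev{\|\bm\Delta\|^2}\le N(\x)+\sum_{i=1}^{n_y}\max_j\bigl\{U^j_{00}+\kappa^{ij}-\eta^{ij}\bigr\},\label{eq:thm2}
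\end{equation}
where
\begin{align*}
\eta^{ij}&=2\sum_{p=1}^m\bigl(\min\{h^i_p,0\}U^j_{0p}+\max\{h^i_p,0\}L^j_{0p}\bigr),\\
\kappa^{ij}&=\sum_{p,q=1}^m\bigl(\max\{h^i_ph^i_q,0\}U^j_{pq}+\min\{h^i_ph^i_q,0\}L^j_{pq}\bigr).
\end{align*}
\end{thm}

\begin{proof}
For $j=\Psi(i)$, we have $L^j_{pq}\le k^i(\ph^i,\x^p,\x^q)\le U^j_{pq}$. Thus~\eqref{eq:id} is at most
\begin{equation}
\sum_{p,q=0}^m\bigl(\max\{w_pw_q,0\}U^j_{pq}+\min\{w_pw_q,0\}L^j_{pq}\bigr).\label{eq:box}
\end{equation}
The terms with two, one and no zero indices add up to $U^j_{00}$, $-\eta^{ij}$ and $\kappa^{ij}$. It remains to maximize over $j$ and sum over $i$.
\end{proof}

\begin{cor}
Under Assumptions~\ref{ass:set}--\ref{ass:inc}, the bound~\eqref{eq:thm2} never exceeds~\eqref{eq:thm1}. It equals the MSPE if $z=1$ and $\tilde\Phi^1$ is a single point.
\end{cor}

\begin{proof}
As $L^j_{pq}\ge0$ and $U^j_{pq}\le\bar k(\x^p,\x^q)$, the sum~\eqref{eq:box} is at most~\eqref{eq:est} for every $j$. For a single point, $L^1=U^1$, and~\eqref{eq:box} coincides with~\eqref{eq:id}.
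\end{proof}

\subsection{Pseudo-concave covariance functions}
The proofs above do not depend on this subsection. Its purpose is a shorter verification that the bounds can be evaluated for the families in~\cite[Proposition~1]{buh}. With $d=\|\x-\x'\|$, these are:
\begin{itemize}
\item the polynomial function $(\x^\top\x'+\varphi^2)^s$, with an integer $s\ge1$ and $\x,\x'\in\R^{n_x}_{\ge0}$;
\item the rational quadratic function $\varphi_2^2\,g\bigl(d/(\sqrt{2s}\,\varphi_1)\bigr)$, $s>0$;
\item the squared exponential function $\varphi_{n_x+1}^2\prod_{a=1}^{n_x}g(|x_a-x'_a|/\varphi_a)$;
\item the Mat\'ern function $\varphi_2^2\,g(\sqrt{2\nu}\,d/\varphi_1)$, $\nu\in\{\frac12,\frac32,\frac52\}$.
\end{itemize}
The respective profiles $g$ are listed in Table~\ref{tab:g}. A differentiable function $F$ is pseudo-concave if $\nabla F(\ph)^\top(\ph'-\ph)\le0$ implies $F(\ph')\le F(\ph)$. In~\cite{buh}, the rational quadratic and Mat\'ern cases are treated with bordered Hessians, and the squared exponential case by passing to the logarithm. We show that the logarithm handles all three.

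\begin{table}[t]
\caption{Profiles of the stationary covariance functions}\label{tab:g}
\centering
\begin{tabular}{lll}
\toprule
Family & $g(t)$ & $r(t)=-g(t)/(t^2g'(t))$\\
\midrule
Rational quadr. & $(1+t^2)^{-s}$ & $(t^{-3}+t^{-1})/(2s)$\\
Squared exp. & $e^{-t^2/2}$ & $t^{-3}$\\
Mat\'ern $1/2$ & $e^{-t}$ & $t^{-2}$\\
Mat\'ern $3/2$ & $(1+t)e^{-t}$ & $t^{-3}+t^{-2}$\\
Mat\'ern $5/2$ & $(1+t+t^2/3)e^{-t}$ & $3t^{-3}+(t+t^2)^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{prop}\label{prop:cf}
For positive hyperparameters, all four families are positive, componentwise nondecreasing and pseudo-concave in $\ph$. The last three are log-concave in $\ph$.
\end{prop}

\begin{proof}
The polynomial function is positive and has a positive derivative in its only hyperparameter, which settles this case. For the others, $\log k$ is a sum of univariate terms of the forms $2\log\varphi$ and $\log g(c/\varphi)$ with $c\ge0$. The latter vanishes if $c=0$, and otherwise
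\begin{equation*}
\frac{\mathrm d}{\mathrm d\varphi}\log g(c/\varphi)=\frac{1}{c\,r(c/\varphi)}.
\end{equation*}
Every $r$ in Table~\ref{tab:g} is positive and decreasing, so this derivative is positive and decreasing in $\varphi$. Hence $\log k$ is concave and componentwise nondecreasing. Pseudo-concavity follows from the tangent inequality
\begin{equation*}
\log k(\ph')\le\log k(\ph)+\frac{\nabla k(\ph)^\top(\ph'-\ph)}{k(\ph)}.\qedhere
\end{equation*}
\end{proof}

\begin{rem}
Monotonicity passes to vanishing hyperparameters by taking limits, but pseudo-concavity need not: the polynomial function is stationary at its minimum $\varphi=0$. Also, the last three families do not depend on their length scales when $\x=\x'$. This is why Assumption~\ref{ass:inc} is stated in the non-strict form.
\end{rem}

\section{Numerical example}\label{sec:ex}
The following example, which can be checked by hand, shows that $N(\x)$ cannot be dropped from either theorem. Let $n_x=n_y=m=z=1$, with test point $0$, training input $1$ and $\sigma_1^2=1$. The candidate is
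\begin{equation*}
\tilde k^1(\varphi,x,x')=2^{-(x-x')^2/\varphi^2},\qquad\tilde\Phi^1=[\tfrac12,1].
\end{equation*}
This is a squared exponential function with a rescaled length scale, so by Proposition~\ref{prop:cf} it has all the properties required in~\cite[Assumption~1]{buh}. The data are generated with $\varphi=1/2$, whereas $\GP^2$ uses $\hat\varphi=1$ and the correct noise variance. Then $h=1/4$, $N=1/16$, and~\eqref{eq:id} gives
\begin{equation*}
\ev{\Delta^2}=\frac1{16}+1-2\cdot\frac14\cdot\frac1{16}+\frac1{16}=\frac{35}{32}.
\end{equation*}
Moreover, $\bar\alpha=U^1_{00}=1$, $\underline\beta^1=0$, $\bar\gamma^1=\kappa^{11}=1/16$ and $\eta^{11}=1/32$. Table~\ref{tab:ex} shows that both printed bounds lie below the MSPE, while the corrected closed form bound is exact. The same values result for $\tilde\Phi^1=\{1/2\}$, where the strict monotonicity required in~\cite[Assumption~3]{buh} holds vacuously.

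\begin{table}[t]
\caption{Bounds in the example, where the MSPE is $35/32$}\label{tab:ex}
\centering
\begin{tabular}{lcc}
\toprule
 & As printed in~\cite{buh} & With $N(\x)$\\
\midrule
Theorem~\ref{thm:1} & $34/32$ & $36/32$\\
Theorem~\ref{thm:2} & $33/32$ & $35/32$\\
\bottomrule
\end{tabular}
\end{table}

\section*{Conclusion}
Once the test point is counted among the data points, the MSPE of a misspecified GP model is a noise term plus one double sum of covariances per output. Both bounds of Beckers, Umlauft and Hirche follow from a termwise estimate of this sum, under weaker assumptions than in the original. They hold as printed for noise-free data and with the additional term $N(\x)$ in general.

\end{document}
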